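\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Pal}{\mathbb P_{\rm al}}
\newcommand{\Pex}{\mathbb P_{\rm ex}}

\begin{document}

\title{When measuring the scattered light excites a two-level atom with certainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulations of single-photon quantum filters suggest that a suitable measurement of the output field helps to excite an atom. In this paper the excitation is optimized over all causal measurements. A two-level atom, coupled without loss to one channel, is driven by a resonant $N$-photon Fock state of prescribed shape. A receiver watches the output and must announce a time at which the atom is excited. It may have quantum memory, but it cannot act on the atom or on the input. For $N=1$ no receiver beats the master equation. For several photons the answer is different. If the pulse is positive and sufficiently regular, has a leading edge of exponential type, and ends abruptly, then one receiver succeeds with probability exactly one for all large $N$. Within this class, homodyne detectors and photon counters behind adaptive beam splitters can do so only for the time-reversed spontaneous-emission pulse. For every pulse that is positive and $C^2$ on an open interval and zero elsewhere, including the Gaussian, the least failure probability decays faster than any exponential in $N$. For sufficiently short rising exponential pulses, the least photon number giving certainty is found exactly. At two particular bandwidths, two photons, an empty cavity and one counter suffice.
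\end{abstract}

Keywords: quantum filtering; multi-photon state; measurement back-action; optimal stopping; quantum trajectories

\section{Introduction}

A quantum filter describes an open system conditioned on a measurement of its output field \cite{BvHJ,WM}. Filters for single-photon inputs were derived in \cite{GJNC}, and master equations and filters for multi-photon inputs in \cite{BCBC,SZX,BC}. The standard application is the excitation of a two-level atom. One photon excites the atom perfectly if its shape is the time reverse of spontaneous emission \cite{SAL}. With a Gaussian shape, the unconditional excitation probability is at most about $0.8$ \cite{WMSS}.

Individual trajectories can rise above the unconditional value \cite{GJNC}. Bolund and M{\o}lmer \cite{BM} showed that homodyne detection can even take a decaying, partly excited atom to full excitation with positive probability. Dong, Zhang and Amini \cite{DZA} divided the scattered photon between two detectors and asked which combination excites the atom best. In their simulations about $33\%$ of the homodyne trajectories pass $0.9$. They proposed multi-photon inputs as a next step, and later treated two counter-propagating photons \cite{DZA2}. These works evaluate particular detectors. They leave open how much measurement alone can achieve.

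No measurement of the output changes the mean excitation at a fixed time. What a measurement can supply is a good \emph{random} time at which to use the atom. We therefore fix the input pulse, allow any causal receiver, and maximize the probability that the atom is excited when the receiver raises an alarm. There is no feedback and no postselection: a false alarm and a missing alarm both count as failures. Throughout, the pulse is real (resonant and unchirped) and the whole output is available to the receiver.

Our main result, Theorem \ref{main}, is that measurement can remove the error of a mismatched pulse completely. Suppose that the pulse is positive until it ends abruptly, that its logarithm has two bounded derivatives, and that its leading edge rises exponentially. Then finitely many photons give success with probability exactly one. For a pulse that is only positive and $C^2$ on an interval, and zero elsewhere, the failure probability is superexponentially small in the photon number. Three further results locate this effect. It is absent for one photon (Theorem \ref{one}). For short exponential pulses it begins at an exactly known photon number, asymptotically that of a classical $\pi$ pulse (Theorem \ref{expo}). The detectors of \cite{DZA}, even if adaptive, cannot reach certainty with a mismatched pulse of the above class (Theorem \ref{nogo}).

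Our receivers are positive-operator versions of the stop times of \cite{PS}. Their description in Lemma \ref{char} rests on the steering theorem of \cite{HJW}, and resembles the description of stopped Markov processes in \cite{Rost}. Confining a monitored system to a finite ensemble of states was studied in \cite{KW}. A cavity that captures one output mode appears in \cite{KM}, and cancellations in two-photon scattering like the one in Theorem \ref{expo}(ii) underlie the photon sorter of \cite{RSMWL}. To our knowledge, certain excitation by measurement with a mismatched pulse has not been obtained before.

Section \ref{prelim} sets up the model. Subsection \ref{secchar} characterizes all receivers, and subsections \ref{secone}--\ref{secgen} treat one photon, exponential pulses and general pulses. Obstructions to certainty are proved in subsection \ref{seclim}, and examples are given in subsection \ref{secex}. Section \ref{concl} concludes. One estimate is deferred to the Appendix.

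\emph{Notation}. Matrices are written in the basis $|g\rangle,|e\rangle$, with entries $\rho^{gg},\rho^{eg},\rho^{ee}$, and $\sigma_-=\sigma_+^\dag=|g\rangle\langle e|$. Matrix inequalities refer to the positive semidefinite order, and $\top$ is the transpose. The vacuum is $|0\rangle$. The positive constants $c,C$ may change from line to line.

\section{Preliminary}\label{prelim}

\subsection{The atom and the $N$-photon input}

The atom is $(S,L,H)=(I,\sqrt\kappa\,\sigma_-,0)$, and the unit of time is chosen so that $\kappa=1$. Thus
\[
dU(t)=\{\sigma_-dB^\dag(t)-\sigma_+dB(t)-\tfrac12\sigma_+\sigma_-dt\}U(t).
\]
The atom is in $|g\rangle$ at time $-\infty$. The input is the Fock state of $N\ge1$ photons in a real normalized pulse $\xi\in L^2(\mathbb R)$. Put
\[
F(t)=\int_{-\infty}^t\xi(s)^2ds,\qquad w=1-F,\qquad K=-\xi\sigma_+-\tfrac12\sigma_+\sigma_-,\qquad J=\xi I+\sigma_-.
\]
Define vectors $\psi_j(t)$ of the atom and the field before time $t$ by
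\begin{equation}\label{psi}
d\psi_j=K\psi_j\,dt+J\psi_{j-1}\,dB^\dag,\qquad \psi_{-1}=0,\qquad\psi_j(-\infty)=\delta_{j0}|g\rangle .
\end{equation}
The vector $\psi_j$ contains $j$ output photons, and we call $j$ the \emph{level}. Apply $U(t)$ to the exponential vector of $\alpha\xi$ and take the coefficient of $\alpha^N$. This gives the joint state
\begin{equation}\label{Psi}
\Psi_t=\sum_j\Big(\sqrt{\omega_j}\,|g\rangle\langle g|\psi_j\otimes|N-j\rangle_t+\sqrt{\omega_{j+1}}\,|e\rangle\langle e|\psi_j\otimes|N-j-1\rangle_t\Big).
\end{equation}
Here $|k\rangle_t$ is the normalized $k$-photon state of the part of the pulse after $t$, and
\[
\omega_j(t)=\frac{N!}{(N-j)!}\,w(t)^{N-j}\quad(j\le N),\qquad \omega_j=0\quad(j>N).
\]
The matrices $\bar\rho_j=\Tr_{\rm field}|\psi_j\rangle\langle\psi_j|$ will be called the \emph{free solution}. Let $\pi_j(t)\in[0,1]$ be the probability that $j$ photons in the normalized part of the pulse before $t$ leave the atom excited at $t$. Then
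\begin{equation}\label{unit}
\bar\rho_j^{gg}=(1-\pi_j)\frac{F^j}{j!},\qquad \bar\rho_j^{ee}=\pi_{j+1}\frac{F^{j+1}}{(j+1)!}.
\end{equation}

\subsection{Receivers and quantum filtering}

\begin{definition}
A receiver is a nonincreasing family of operators $0\le Q_t\le I$, $t\in\mathbb R$, such that $Q_t$ acts only on the field before $t$, and $\langle0|Q_t|0\rangle\to1$ as $t\to-\infty$.
\end{definition}

The operator $Q_t$ represents the event that no alarm has been raised by time $t$. On any grid of times $t_k$, a receiver is implemented by successive two-outcome measurements of the light already scattered. For the outcome ``continue'' one takes a contraction $Z_k$ with $Z_kQ_{t_{k-1}}^{1/2}=Q_{t_k}^{1/2}$.

Let $\Pal(dt)=-d\langle\Psi_t,Q_t\Psi_t\rangle$ be the law of the alarm time. Let $\Pex(dt)$ be the probability of an alarm in $dt$ with the atom excited. It is the limit, as the grid is refined, of the measures with masses
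\begin{equation}\label{sum}
\big\langle\Psi_{t_k},\,|e\rangle\langle e|\otimes(Q_{t_{k-1}}-Q_{t_k})\,\Psi_{t_k}\big\rangle
\end{equation}
at the points $t_k$. The limit exists by Lemma \ref{char}. The \emph{success probability} is $\Pex(\mathbb R)$, and $\mathsf P_N(\xi)$ denotes its supremum over all receivers. A receiver is \emph{certain} if $\Pex(\mathbb R)=1$.

Every filtering scheme, together with a stopping time $\tau$ of its record, defines a receiver once its auxiliary inputs are traced out. If $P_e(t)$ is the right-continuous conditional excitation probability computed by the filter, then
\[
\Pex(dt)=\mathbb E[P_e(\tau);\,\tau\in dt].
\]
Vacuum noise, inefficient detectors and adaptive settings are thus all included.

\section{Optimal Measurements for Exciting the Atom}

\subsection{Equations for an arbitrary receiver}\label{secchar}

To a receiver we associate the $2\times2$ matrices $\rho_j(t)=\Tr_{\rm field}[Q_t|\psi_j(t)\rangle\langle\psi_j(t)|]$. The next lemma describes exactly which families arise. The description does not involve $N$.

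\begin{lemma}\label{char}
For every receiver there are positive matrix-valued measures $\mu_j$ such that
\begin{equation}\label{hier}
d\rho_j=\big(K\rho_j+\rho_jK^\top+J\rho_{j-1}J^\top\big)dt-d\mu_j,\qquad\rho_j\ge0,\qquad\rho_j(-\infty)=\delta_{j0}|g\rangle\langle g|.
\end{equation}
Moreover $\rho_j\le\bar\rho_j$, and
\begin{equation}\label{prob}
\Pex(dt)=\sum_j\omega_{j+1}\,d\mu_j^{ee},\qquad \Pal(dt)=\Pex(dt)+\sum_j\omega_j\,d\mu_j^{gg}.
\end{equation}
Conversely, every right-continuous solution of \eqref{hier} with all $\mu_j\ge0$ comes from a receiver.
\end{lemma}

\begin{proof}
Let $\Lambda_n(t,s)$ be the propagator of \eqref{hier} with $\mu=0$, from a level $k$ at time $s$ to the level $k+n$ at time $t$. Since $Q_s$ does not act on the field in $(s,t]$, equation \eqref{psi} gives
\begin{equation}\label{prop}
\Tr_{\rm field}[Q_s|\psi_j(t)\rangle\langle\psi_j(t)|]=\sum_n\Lambda_n(t,s)\rho_{j-n}(s).
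\end{equation}
This dominates $\rho_j(t)$ because $Q_s\ge Q_t$, which is the integrated form of \eqref{hier}. Insert \eqref{Psi} in \eqref{sum}. Terms with different numbers of future photons are orthogonal, and $\Lambda_n(t,s)\to\delta_{n0}\,{\rm id}$ as $t-s\to0$. This proves the formula for $\Pex$. The same calculation with $|g\rangle\langle g|$ gives that for $\Pal$.

Conversely, a solution of \eqref{hier} is dominated by the right side of \eqref{prop}, and letting $s\to-\infty$ shows that $\rho_j\le\bar\rho_j$. We use the following form of the steering theorem \cite{HJW}: if a vector purifies a matrix $\rho$ and $0\le\rho'\le\rho$, then some operator $0\le Z\le I$ on the purifying space has $\rho'$ as its unnormalized conditional state.

Given finitely many times, construct operators $Q_t$ commuting with the photon number one after another, starting from $I$. If $s$ is the previous time, $Q_s^{1/2}\psi_j(t)$ purifies \eqref{prop}. Choose $Z_j$ on the $j$-photon space before $t$ that produces $\rho_j(t)$, and set $Q_t=Q_s^{1/2}(\bigoplus_jZ_j)Q_s^{1/2}$. The requirements on $(Q_t)$ are closed in a product of weakly compact operator intervals. We have satisfied any finite set of them, so all of them can be satisfied together.
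\end{proof}

The failure probability is the probability of a false alarm plus that of no alarm:
\begin{equation}\label{fail}
1-\Pex(\mathbb R)=\sum_j\int\omega_j\,d\mu_j^{gg}+\lim_{t\to\infty}\sum_j\big(\omega_j\rho_j^{gg}+\omega_{j+1}\rho_j^{ee}\big).
\end{equation}
Note that $\rho_j^{gg}$ can decrease only through $\mu_j^{gg}$, and that $\omega_N=N!$. Hence a certain receiver satisfies
\begin{equation}\label{cert}
\rho_N^{gg}\equiv0,\qquad \mu_j^{gg}=\mu_j^{eg}=0\ \text{ on }\{w>0\}\ \text{ for } j\le N .
\end{equation}

\subsection{Single-photon input}\label{secone}

Let $a(t)=\int_{-\infty}^te^{-(t-s)/2}\xi(s)ds$. For one photon, the master equation gives the excitation probability $a(t)^2$. For $0<\theta\le1$, call a receiver \emph{$\theta$-reliable} if $\Pex\ge\theta\Pal$ as measures. Stopping any filter when $P_e(t)\ge\theta$ first holds gives such a receiver.

\begin{theorem}\label{one}
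For one photon, $\mathsf P_1(\xi)=\max_ta(t)^2$. The supremum of the alarm probability over $\theta$-reliable receivers is
\[
\min\Big\{1,\ \theta^{-1}\sup_{t\in\mathcal T_\theta}a(t)^2\Big\},\qquad\mathcal T_\theta=\{t:\ a^2\ge\theta(w+a^2)\},
\]
where the supremum over the empty set is zero.
\end{theorem}

\begin{proof}
We have $\psi_0=|g\rangle-a|e\rangle$ and $\rho_0=q\,\psi_0\psi_0^\top$, where $q(t)=\langle0|Q_t|0\rangle$ decreases from $1$. By \eqref{prob},
\[
\Pex(dt)=a^2|dq|,\qquad\Pal(dt)\ge(w+a^2)|dq|.
\]
The first identity bounds the success probability by $\max a^2$, and a deterministic alarm attains this. Reliability forces $|dq|$ to be carried by $\mathcal T_\theta$, and $\Pal\le\theta^{-1}\Pex$ gives the second upper bound.

For attainment, count photons up to a time $t\in\mathcal T_\theta$. Raise the alarm at $t$ if none was found, and with a chosen probability otherwise. The success probability is $a(t)^2$, and the alarm probability can be any number in $[w(t)+a(t)^2,1]$.
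\end{proof}

\subsection{Multi-photon input with an exponential pulse}\label{secexp}

Where $\xi$ is positive and differentiable, put $\varrho_j=D\rho_jD$ with $D=\diag(1,-1/\xi)$. Let
\[
\nu=\frac12+\frac{\dot\xi}{\xi},\qquad A=\begin{pmatrix}0&0\\1&-\nu\end{pmatrix},\qquad T=\begin{pmatrix}1&-1\\0&1\end{pmatrix},\qquad\Pi=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
When $\mu_j^{gg}=0$, equation \eqref{hier} becomes
\begin{equation}\label{gauge}
\dot\varrho_j=A\varrho_j+\varrho_jA^\top+\xi^2(X_j-m_j\Pi),\qquad X_j=T\varrho_{j-1}T^\top,\qquad m_j\ge0,
\end{equation}
where $m_j$ may be a measure. We call $X_j$ the \emph{inflow} of level $j$.

Now let $\xi(t)=\sqrt\Gamma e^{\Gamma t/2}$ for $t\le0$ and $\xi(t)=0$ afterwards. Put $x=\kappa/\Gamma$ and $b=(1+x)/2$. The time-reversed spontaneous-emission pulse is $x=1$. The normalized Laguerre polynomials $p_j={}_1F_1(-j;b;x)$ satisfy
\begin{equation}\label{lag}
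(j+b)p_{j+1}=(2j+b-x)p_j-jp_{j-1},\qquad p_0=1,\quad p_1=\frac{1-x}{1+x},\quad p_2=\frac{x^2-8x+3}{(1+x)(3+x)}.
\end{equation}
The \emph{cavity receiver} reflects the output from an empty resonant one-sided cavity of linewidth $\Gamma$ and counts the reflected photons. It raises the alarm at the first click, or at time $0$ if there has been none.

\begin{theorem}\label{expo}
For the rising exponential pulse the following statements hold.
\begin{enumerate}
\item[(i)] A first click of the cavity receiver before time $0$ leaves the atom exactly in $|e\rangle$. The success probability of this receiver is $1-p_N^2$.
\item[(ii)] For $N=2$, a certain receiver exists if and only if $x\in\{1,\,4-\sqrt{13},\,4+\sqrt{13}\}$.
\item[(iii)] For all sufficiently small $x$, a certain receiver exists if and only if $N\ge N_*=\min\{j:p_j\le0\}$. As $x\to0$, $N_*\sim\pi^2/(16x)$.
\end{enumerate}
\end{theorem}

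\begin{proof}
(i) Let $\phi_j$ be the no-click amplitude with $j$ photons in the cavity, in the coordinates of \eqref{gauge}. The series product \cite{GJ} gives
\[
\dot\phi_j=(A-j\Gamma/2)\phi_j-\sqrt{j\Gamma}\,\xi T\phi_{j-1}.
\]
Since $\xi^2=\Gamma F$ and $\nu=\Gamma b$, the recurrence \eqref{lag} shows that
\[
\phi_j=(-1)^j\sqrt{F^j/j!}\ (p_j,\ p_j-p_{j+1})^\top .
\]
The click amplitudes $\xi T\phi_{j-1}+\sqrt{j\Gamma}\phi_j$ have zero first component. The only failure is therefore to find $|g\rangle$ at time $0$ without a click, and this has probability $p_N^2$.

For the other parts, consider solutions $\varrho_j=\frac{F^j}{j!}\left(\begin{smallmatrix}G_j&V_j\\V_j&E_j\end{smallmatrix}\right)\ge0$ with constant real entries and $G_0=1$. Equation \eqref{gauge} reads
\begin{equation}\label{stat}
\begin{gathered}
G_{j+1}=G_j-2V_j+E_j,\qquad (j+b)V_j=xG_j+j(V_{j-1}-E_{j-1}),\\
(j+2b)E_j\le2xV_j+jE_{j-1}.
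\end{gathered}
\end{equation}
With $d_j=G_j-V_j$ it follows that
\begin{equation}\label{dj}
(j+b)d_j=(2j+b-x)G_j-jd_{j-1},\qquad d_j^2\le G_jG_{j+1}.
\end{equation}

We claim that a certain receiver exists if and only if \eqref{stat} has a positive semidefinite solution on the levels $j<N$ with $d_{N-1}=0$. Given such a solution, lower $E_{N-1}$ to $G_{N-1}$. The inflow of level $N$ is then a multiple of $\Pi$. Stop all of it, and stop everything at time $0$. By \eqref{fail} the resulting receiver is certain for $N$ photons and for every larger number. Conversely, for a certain receiver the matrices $j!F^{-j}\operatorname{Re}\varrho_j(t)$ are bounded, by \eqref{unit}. Average them over $[-L,-1]$ and take a limit point as $L\to\infty$. By \eqref{cert} the limit solves \eqref{stat} with $G_N=0$, so $d_{N-1}=0$.

(ii) Positivity and \eqref{stat} force $V_0=x/b$ and $E_0=V_0^2$. Hence $d_1=p_1p_2$ for every solution, and \eqref{lag} gives the three values.

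(iii) The hypergeometric series gives $p_j=\cos(2\sqrt{jx})+o(1)$ as $x\to0$, uniformly for bounded $jx$. This proves the asymptotics of $N_*$.

Suppose that $N<N_*$. We show by induction that $d_j\ge G_jp_{j+1}/p_j>0$ for $j<N$. This holds at $j=0$. If it holds at $j-1$, the inequality in \eqref{dj} gives $G_j>0$ and $d_{j-1}/G_j\le G_{j-1}/d_{j-1}\le p_{j-1}/p_j$. Comparing \eqref{dj} with \eqref{lag} completes the step. Thus certainty is impossible.

Now let $n=N_*-1$. The cavity receiver gives a solution of \eqref{stat} with $d_n=p_np_{n+1}\le0$. Solutions form a convex set, so it suffices to show that the free solution has $d_n>0$. For that solution equality holds in \eqref{stat}, and $E_j=x(1-G_{j+1})/(j+1)$ by \eqref{unit}. Substitution shows that $\Delta_j=G_jE_j-V_j^2$ satisfies
\[
(j+1+x)\Delta_j=j\Delta_{j-1}+(xG_j-bV_j)^2/j .
\]
Suppose that $d_n\le0$ along a sequence $x\to0$. Then $\Delta_n\le V_nE_n-V_n^2\le E_n^2/4=O(x^4)$. Since $\prod_{j\le n}(1+x/(j+1))\to1$, the recurrence yields
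\[
\max_{j\le n}\,(j+1)\Delta_j=O(x^3),\qquad\sum_{1\le j\le n}(G_j-bV_j/x)^2/j=O(x).
\]
Hence $V_j/x-2G_j\to0$ in $L^2$, as a function of $s=jx$. The first equation in \eqref{stat} becomes $G_j=1-4x\sum_{i<j}G_i+o(1)$, so $G_j\to e^{-4s}$. Dividing $V_j^2=G_jE_j-\Delta_j$ by $x^2$ now gives $e^{4s}=1+4s$ for almost every $s\in(0,\pi^2/16)$, which is false.
\end{proof}

\subsection{Multi-photon input with a general pulse}\label{secgen}

We shall construct a solution of \eqref{gauge} that occupies only finitely many levels. An output photon sends the vector $(y,1)^\top$ to $(y-1,1)^\top$, and $(0,1)^\top$ is the excited state. Thus a positive integer $y$ would lead exactly to $|e\rangle$, were it not for the drift $A$ during the random waiting times. We remove the effect of the drift scale by scale. At each scale an approximately known mixed state is split into three exactly known ones, which Lemma \ref{char} permits.

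Fix $-\infty\le t_0<t_1<\infty$ and $\delta>0$, and put $h=\xi^2/F$. We assume:
\begin{itemize}
\item[(R)] On $[t_0-2\delta,t_1]\cap\mathbb R$, the pulse is positive and $C^2$, and $\nu,\dot\nu,h,1/h$ are bounded.
\end{itemize}
Constants may depend on $\delta$ and on these bounds. On this interval $t-s\le C\ln(F(t)/F(s))$ for $s\le t$.

Let $W(t,s)$ be the propagator of $A$. If an inflow $X$ passes through $n$ initially empty levels without alarms, the next inflow is
\begin{equation}\label{free}
\begin{gathered}
(\mathcal P^nX)(t)=\int_{s_1<\dots<s_n<t}MX(s_1)M^\top\,dF(s_1)\cdots dF(s_n),\\
M=TW(t,s_n)\cdots TW(s_2,s_1).
\end{gathered}
\end{equation}
Functions on $(t_0,t_1]$ are extended by zero to earlier times.

Call an inflow $X\ge0$ on $(t_0,t_1]$ \emph{$n$-absorbable} if \eqref{gauge}, with $X_1=X$, has a solution $\varrho_j\ge0$, $j\ge1$, that vanishes at $t_0$ and has $\varrho_j=0$ for $j>n$. Sums of $n$-absorbable inflows are $n$-absorbable. If $\mathcal P^kX$ is $n$-absorbable, then $X$ is $(n+k)$-absorbable.

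For $\beta\ge1$ and $m>0$, call a positive function $f$ on $(t_0,t_1]$ \emph{$(\beta,m)$-steep} if
\[
f(s)F(s)^{-m}\le\beta f(t)F(t)^{-m}\qquad(s\le t).
\]
Put $f_0=f$ and
\begin{equation}\label{fn}
f_n(t)=\int_{t_0}^t\frac{(F(t)-F(s))^{n-1}}{(n-1)!}f(s)\,dF(s).
\end{equation}

\begin{lemma}\label{steep}
If $f$ is $(\beta,m)$-steep, then so is each $f_n$, and $f_1\le\beta Ff/m$. For $0\le\gamma\le m/2$, the mean of $(F(t)/F(s))^\gamma-1$ under the normalized measure in \eqref{fn} is at most $\beta(e^{2n\gamma/m}-1)$.
\end{lemma}

\begin{proof}
The substitution $z=F(s)/F(t)$ proves the first two assertions. The law of $z$ has density proportional to $z^m(1-z)^{n-1}\varphi(z)$, where the running supremum $\varphi^*$ satisfies $\varphi\le\varphi^*\le\beta\varphi$. The function $\varphi^*$ is nondecreasing and $z^{-\gamma}-1$ is nonincreasing. By Chebyshev's association inequality, the mean is at most $\beta$ times its value under the ${\rm Beta}(m+1,n)$ law. For that law,
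\[
\mathbb E z^{-\gamma}=\prod_{k=1}^n\frac{m+k}{m+k-\gamma}\le e^{2n\gamma/m}.\qedhere
\]
\end{proof}

Let $S_R=\diag(R,1)$ and
\[
\chi_*=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad\chi_k=\begin{pmatrix}k^2+\frac14&k\\k&1\end{pmatrix}\quad(k=1,2,3).
\]
The $\chi_k$ form a basis of the real symmetric matrices. For a positive integer $R$ and $n_k=(k-1)R$,
\begin{equation}\label{split}
\chi_*=\tfrac38\chi_1+\tfrac14\chi_2+\tfrac38\chi_3,\qquad T^{n_k}S_R\chi_kS_R(T^{n_k})^\top=S_{R/2}\chi_*S_{R/2}.
\end{equation}

\begin{lemma}\label{funnel}
There are $\eta,\varepsilon>0$ with the following property. Let $R\in\{\frac12,1,2,4,\dots\}$, and let $f$ be $(\beta,m)$-steep with $\beta R^2\le\varepsilon m$. Let $\chi(t)$ be measurable, real and symmetric, with $\|\chi(t)-\chi_*\|\le\eta$. Then $X=fS_R\chi S_R$ is $4R$-absorbable.
\end{lemma}

\begin{proof}
\emph{The case $R=\frac12$.} Write $\approx$ for equality up to a relative error $O(\eta+\varepsilon)$. The entries of $X$ are $X^{gg}\approx\frac54f$ and $X^{eg}\approx X^{ee}\approx f$. We seek
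\[
\varrho_1=\begin{pmatrix}G&V\\V&E\end{pmatrix},\qquad\varrho_2=H\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
Define $G,V,H$ by integrating from $t_0$ the equations
\[
\dot G=\xi^2X^{gg},\qquad\dot V=G-\nu V+\xi^2X^{eg},\qquad2\dot H=(1-\nu)H+\xi^2(G-V),
\]
and set
\[
E=\frac{3V-G}{2}+\frac{(1-\nu)H}{2\xi^2}.
\]
Then $\dot H=\xi^2(G-2V+E)=(1-\nu)H+\xi^2(V-E)$. So the $gg$ and $eg$ entries of \eqref{gauge} hold on both levels. The $ee$ entries define
\[
m_1=X^{ee}+\xi^{-2}(2V-2\nu E-\dot E),\qquad m_2=E+\xi^{-2}\big(2(1-\nu)H-\dot H\big).
\]

It remains to check signs. Lemma \ref{steep} gives $f_1\le C\varepsilon\xi^2f$ and $f_2\le C\varepsilon\xi^2f_1$. The integrating factors for $V$ and $H$ differ from $1$ by at most $(F(t)/F(s))^C-1$, whose mean is $O(\varepsilon)$ by the same lemma. Therefore
\[
G\approx\tfrac54f_1,\qquad V\approx f_1,\qquad H\approx\tfrac18f_2,\qquad E\approx\tfrac78f_1 .
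\]
The differential equations and the bound on $\dot\nu$ give $\dot H\approx\frac18\xi^2f_1$ and $\dot E\approx\frac78\xi^2f$. Consequently
\[
\det\varrho_1\approx\tfrac3{32}f_1^2,\qquad m_1\approx\tfrac18f,\qquad m_2\approx\tfrac34f_1 .
\]
All of these are positive when $\eta$ and $\varepsilon$ are small. Finally $T\varrho_2T^\top=H\Pi$, so we take $m_3=H$ and $\varrho_3=0$.

\emph{Induction step.} Let $R\ge1$ and write $\chi(t)=\sum_kc_k(t)\chi_k$. Fix $\eta$ so small that each $c_k$ is within ten percent of its value in \eqref{split}. Then $c_kf$ is $(2\beta,m)$-steep. Pass the inflow $c_kfS_R\chi_kS_R$ freely through $n_k\le2R$ levels.

We have $\|S_R^{-1}TS_R\|\le1+1/R$ and $\|S_R^{-1}AS_R\|\le CR$. Hence the matrix in \eqref{free} satisfies
\[
\|S_R^{-1}(M-T^{n_k})S_R\|\le e^2\big(e^{CR(t-s_1)}-1\big).
\]
By \eqref{split} and Lemma \ref{steep} with $\gamma=CR$, the resulting inflow is $(c_kf)_{n_k}S_{R/2}\chi'S_{R/2}$, where
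\[
\|\chi'(t)-\chi_*\|\le C\beta R^2/m\le C\varepsilon .
\]
The constant does not depend on $R$, and we choose $\varepsilon$ with $C\varepsilon\le\eta$. The scalar factor is $(2\beta,m)$-steep, and $2\beta(R/2)^2\le\varepsilon m$. By induction this inflow is $2R$-absorbable. Each of the three parts of $X$ is thus $4R$-absorbable.
\end{proof}

To feed the free solution into this construction, we need it to be uniformly mixed. The following lemma is proved in the Appendix.

\begin{lemma}\label{mixed}
For all large $j$ and all real $t\in[t_0-\delta,t_1]$, the free inflow of level $j+1$ has the form
\[
\frac{F(t)^j}{j\cdot j!}\,S_{\sqrt j}\,\zeta_j(t)\,S_{\sqrt j},\qquad c_0I\le\zeta_j(t)\le C_0I,
\]
with constants $c_0,C_0>0$ independent of $j$ and $t$.
\end{lemma}

\begin{proposition}\label{barrier}
Assume {\rm(R)}. For every large $j$, equation \eqref{hier} has a solution on $(-\infty,t_1]$ such that $\rho_k=\bar\rho_k$ for $k\le j$, $\rho_k=0$ for $k>j+C\sqrt j$, and every $\mu_k^{gg}$ vanishes on $(t_0,t_1]$.
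\end{proposition}

\begin{proof}
\emph{Splitting the inflow.} Put
\[
\mathcal R_h(\vartheta)=\exp\left[\vartheta\begin{pmatrix}0&-1\\1/h&0\end{pmatrix}\right],\qquad
\zeta^{(i)}(h,r)=\mathcal R_h(-\vartheta_i)\,S_r\chi_*S_r\,\mathcal R_h(-\vartheta_i)^\top,
\]
where the $\vartheta_i$ form a finite grid in $(0,\pi\sup\sqrt h\,]$. At $r=0$ these matrices have rank one. As the grid is refined, their ranges become dense in the real projective line, uniformly in $h$.

Fix a grid so fine, and then $r_1>0$ so small, that every real $\zeta$ with $c_0I\le\zeta\le C_0I$ is interior to the cone they generate whenever $0\le r\le r_1$. Locally in $(h,r,\zeta)$ we can then write $\zeta=\sum_iu_i\zeta^{(i)}(h,r)$ with continuous positive coefficients. A partition of unity on the compact parameter set makes the choice global, with $u_-\le u_i\le u_+$ for constants $u_\pm>0$.

Let $\beta=2u_+/u_-$ and fix $0<r_0\le r_1$ with $\beta r_0^2\le\varepsilon$. For large $j$ choose a power of two $R$ with $r=R/\sqrt j\in(r_0/2,r_0]$. Leave the levels $k\le j$ free, and stop the whole inflow of level $j+1$ before $t_0-\delta$. After that time, split this inflow by applying the above decomposition to $\zeta_j(t)$. Pass the $i$th part freely through $n=\lceil\vartheta_i\sqrt j\,\rceil$ levels.

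\emph{The result of free propagation.} Let $t\in(t_0,t_1]$. Normalize the measure $F(s_1)^j\,dF(s_1)\cdots dF(s_n)$ in \eqref{free} to a probability, and put $s_{n+1}=t$. The gaps $\ln(F(s_{k+1})/F(s_k))$ are then independent exponential variables with rates $j+k$. In particular $t-s_1\to0$ in probability.

Conjugation by $S_{\sqrt j}$ turns $T$ and $A$ into
\[
\begin{pmatrix}1&-j^{-1/2}\\0&1\end{pmatrix},\qquad\begin{pmatrix}0&0\\ \sqrt j&-\nu\end{pmatrix}.
\]
The function $h$ is Lipschitz by (R). The law of large numbers therefore gives
\[
\max_{k\le n}\Big|\sqrt j\,(s_{k+1}-s_1)-\frac{k}{\sqrt j\,h(t)}\Big|\to0\quad\text{in probability}.
\]
Summation by parts and Gronwall's inequality imply that $\hat M=S_{\sqrt j}^{-1}MS_{\sqrt j}$ differs from $\mathcal R_{h(t)}(\vartheta_i)$ by $o(1)$ in probability. On the event $\mathcal A=\{s_1>t_0-\delta\}$ we have $\|\hat M\|\le C(F(t)/F(s_1))^{C\sqrt j}$. Its fourth moment is bounded, by the Beta calculation in Lemma \ref{steep}. So the convergence also holds in $L^2$ on $\mathcal A$. All these estimates are uniform in $t$.

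Up to a constant factor, the outgoing inflow is
\[
F(t)^{j+n}\,S_{\sqrt j}\ \mathbb E\big[1_{\mathcal A}\,u_i(s_1)\,\hat M\zeta^{(i)}(h(s_1),r)\hat M^\top\big]\,S_{\sqrt j}.
\]
Since $r>r_0/2$, this equals $fS_R\chi S_R$, where
\[
f(t)=F(t)^{j+n}\,\mathbb E[1_{\mathcal A}u_i(s_1)],\qquad\sup_t\|\chi(t)-\chi_*\|\to0 .
\]
For large $j$ the last expectation lies in $[u_-/2,u_+]$, so $f$ is $(\beta,j)$-steep. Also $\beta R^2\le\varepsilon j$.

Stop this inflow entirely up to time $t_0$. After $t_0$, Lemma \ref{funnel} absorbs it in $4R$ further levels without false alarms. Summing over $i$ gives the required solution.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{main}
Let the atom be driven by $N$ photons in a real normalized pulse $\xi$.
\begin{enumerate}
\item[(a)] Suppose that $\xi$ is positive and $C^2$ on $(-\infty,0]$ and zero afterwards, that $(\ln\xi)'$ and $(\ln\xi)''$ are bounded there, and that $\liminf_{t\to-\infty}(\ln\xi)'>0$. Then there are an integer $N_0$ and a receiver that is certain for every $N\ge N_0$.
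\item[(b)] Suppose that $\xi$ is positive and $C^2$ on an open interval, possibly unbounded, and zero outside it. Then
\[
\lim_{N\to\infty}\big(1-\mathsf P_N(\xi)\big)^{1/N}=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases we take a solution from Proposition \ref{barrier}, stop what remains at $t_1$, and obtain a receiver from Lemma \ref{char}.

(a) The hypotheses bound $1/h(t)=\int_{-\infty}^t\xi(s)^2\xi(t)^{-2}ds$ above and away from zero. Thus (R) holds with $t_0=-\infty$ and $t_1=0$. Fix one admissible $j$, and let $N_0$ exceed the highest occupied level by two. There are no false alarms before time $0$. Since $w(0)=0$, the weights $\omega_k(0)$ and $\omega_{k+1}(0)$ vanish on every occupied level when $N\ge N_0$. So the alarm has been raised before time $0$ with probability one.

(b) Given $0<\epsilon<1$, choose $t_0<t_1$ inside the interval with $F(t_0)\le\epsilon$ and $w(t_1)\le\epsilon$. Then (R) holds for small $\delta$. Take $j=\lfloor N/2\rfloor$. A failure can occur only through an alarm by time $t_0$ or through the final alarm at $t_1$.

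The number of input photons before $t$ is binomial with parameters $N$ and $F(t)$, and it exceeds the level by zero or one. Since the levels $k\le j$ are free, the first possibility has probability at most
\[
\Pr\{{\rm Bin}(N,F(t_0))>j\}\le2^N\epsilon^{N/2}.
\]
Since $\rho_k\le\bar\rho_k$, the second has probability at most
\[
\Pr\{{\rm Bin}(N,F(t_1))\le j+C\sqrt j+1\}\le2^N\epsilon^{N/2-C\sqrt N-1}.
\]
Hence $\limsup(1-\mathsf P_N)^{1/N}\le2\sqrt\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

\subsection{Obstructions to certainty}\label{seclim}

Consider first receivers of the kind studied in \cite{DZA}. Beam splitters with vacuum auxiliary inputs divide the output among finitely many homodyne detectors and photon counters. We allow the splitting ratios and phases to depend predictably on the record. The alarm is a stopping time $\tau$ of that record.

\begin{theorem}\label{nogo}
Let $\xi$ satisfy the hypotheses of Theorem \ref{main}(a). If a receiver of this kind is certain for some $N$, then $\xi(t)=e^{t/2}$ for $t\le0$.
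\end{theorem}

\begin{proof}
We may assume unit efficiency, by measuring the lost light and ignoring the result. From any finite time onward, use the linear filter \cite{WM}. Under its reference law, the homodyne records $Y_k$, $k\in\mathcal H$, are Wiener processes and the counting records $Y_k$, $k\in\mathcal C$, are unit-rate Poisson processes. With splitting amplitudes $s_k$, we have $\rho_j(t)=\mathbb E[1_{\tau>t}\,\phi_j\phi_j^\dag]$, where
\[
d\phi_j=K\phi_j\,dt+\sum_{k\in\mathcal H}s_kJ\phi_{j-1}\,dY_k+\sum_{k\in\mathcal C}\Big[(s_kJ\phi_{j-1}-\phi_j)\,dY_k+\tfrac12\phi_j\,dt\Big].
\]

Fix $t_*<0$. By \eqref{cert}, the functions $\rho_j^{gg}$, $j\le N$, are continuous and nondecreasing for $t<0$, with $\rho_0^{gg}=1$ and $\rho_N^{gg}=0$. So for some $j<N$ we have $\rho_j^{gg}>0$ and $\rho_{j+1}^{gg}=0$ on an interval ending at $t_*$.

Put $z=\xi\phi_j^g+\phi_j^e$. On this interval $\mathbb E[1_{\tau>t}|z|^2]=\dot\rho_{j+1}^{gg}=0$, so $z$ vanishes before $\tau$. Its drift between jumps must vanish as well. When $z=0$ this drift is $(\dot\xi-\xi/2)\phi_j^g$. Hence $(\dot\xi-\xi/2)^2\rho_j^{gg}=0$ almost everywhere on the interval, and $\dot\xi(t_*)=\xi(t_*)/2$. Normalization completes the proof.
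\end{proof}

The next proposition shows that certainty requires conditions at both ends of the pulse, whatever the receiver.

\begin{proposition}\label{ends}
(i) For every $N$ and $t$,
\[
1-\mathsf P_N(\xi)\ge F(t)^N-NF(t)^{N-1}\Big(\int_{-\infty}^t|\xi(s)|\,ds\Big)^2 .
\]
(ii) If $\xi$ is continuous and positive for all large $t$, no receiver is certain for any $N$.
\end{proposition}

\begin{proof}
(i) For $s\le t$, define $\tilde\omega_j(s)\le\omega_j(s)$ by replacing $w(s)$ with $F(t)-F(s)$. These are the weights of the input truncated at $t$, whose squared norm is $F(t)^N$. Put
\[
y_e(s)=\sum_j\Big(\tilde\omega_{j+1}\rho_j^{ee}+\int_{-\infty}^s\tilde\omega_{j+1}\,d\mu_j^{ee}\Big),\qquad
y_g(s)=\sum_j\Big(\tilde\omega_j\rho_j^{gg}+\int_{-\infty}^s\tilde\omega_j\,d\mu_j^{gg}\Big).
\]
Conservation of probability gives $y_e+y_g=F(t)^N$. The same identity for $N-1$ photons gives $\sum_j\tilde\omega_{j+1}\rho_j^{gg}\le NF(t)^{N-1}$. By \eqref{hier} and the Cauchy--Schwarz inequality,
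\[
\dot y_e\le2|\xi|\sum_j\tilde\omega_{j+1}|\rho_j^{eg}|\le2|\xi|\sqrt{NF(t)^{N-1}y_e}.
\]
Integrate this inequality, and observe that $y_g(t)$ is at most the failure probability \eqref{fail}.

(ii) Suppose that \eqref{cert} holds, and take real parts in \eqref{hier}. Let $j<N$ be the largest index up to $N$ with $\rho_j^{gg}\not\equiv0$. From $\dot\rho_{j+1}^{gg}=0$ we get $\rho_j(\xi,1)^\top=0$. For large $t$, the function $y=-\rho_j^{eg}=\xi\rho_j^{gg}$ is therefore positive and satisfies
\[
\frac{\dot y}{y}=\frac12-\frac{\xi\rho_{j-1}^{eg}+\rho_{j-1}^{ee}}{\rho_j^{gg}} .
\]
The denominator is nondecreasing. The numerator is integrable, because the $gg$ entries are bounded and $\rho_{j-1}^{ee}\le2\dot\rho_j^{gg}+2\xi^2\rho_{j-1}^{gg}$. Thus $y$ is unbounded, which contradicts $\rho_j\le\bar\rho_j$.
\end{proof}

\subsection{Examples}\label{secex}

\subsubsection{One photon with a Gaussian pulse}

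Take the pulse of \cite{DZA}, $\xi(t)=(\Omega^2/2\pi)^{1/4}e^{-\Omega^2t^2/4}$ with $\Omega=1.5$. Here $\max a^2\approx0.801$, and the maximum occurs in $\mathcal T_{0.9}$. By Theorem \ref{one}, the largest probability of reaching the conditional excitation $0.9$ is about $0.890$.

Plain photon counting is almost optimal. Before a click its filter gives $P_e=a^2/(w+a^2)$, and the value $0.9$ is reached with probability about $0.886$. This corrects the conclusion in \cite{DZA} that counting trajectories stay below $0.8$, which omits the conditioning on the absence of a click.

\subsubsection{Two photons with an exponential pulse}

Let $\kappa/\Gamma=4+\sqrt{13}$. Equation \eqref{stat} gives $\pi_1\approx0.411$ and $\pi_2\approx0.331$. The unconditional excitation $2Fw\pi_1+F^2\pi_2$ has maximum about $0.344$. Nevertheless, by Theorem \ref{expo}(i), the cavity receiver raises its alarm in every run, and the atom is then exactly excited.

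\begin{remark}
The results distinguish three situations.
\begin{itemize}
\item With one photon, measurement can raise the conditional excitation only by lowering the probability of reaching it.
\item With any rising exponential or truncated hyperbolic-secant pulse, finitely many photons give certainty.
\item With a Gaussian or rectangular pulse, the least failure probability is superexponentially small in $N$. It is positive for every $N$, by Proposition \ref{ends}(i).
\end{itemize}
\end{remark}

\section{Conclusions}\label{concl}

All causal measurements of the light scattered from a Fock-state pulse are described by one hierarchy of $2\times2$ matrix inequalities. For one photon, this hierarchy shows that measurement cannot improve the success probability. For enough photons, a receiver with quantum memory can compensate exactly for a mismatched pulse under the conditions of Theorem \ref{main}(a), although it never acts on the atom.

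The constructions assume resonance and lossless collection. We have not optimized the threshold $N_0$ for general pulses, nor given an optical circuit for the general receiver. The sharp decay rate for Gaussian pulses and the multi-photon optimum in the presence of loss remain open.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{mixed}]
Since $h\asymp1$ and $S_{\sqrt j}^{-1}TS_{\sqrt j}\to I$, it suffices to bound $\bar\rho_j(t)$ above and below by constant multiples of $\frac{F(t)^j}{j!}\diag(1,F(t)/j)$. The upper bound follows from \eqref{unit}.

For the lower bound, put $s=t-\delta$, $\Delta=F(t)-F(s)$ and $\Lambda_n=\Lambda_n(t,s)$. By (R), the ratio $\Delta/F(t)$ stays in a compact subset of $(0,1)$. On $[s,t]$, the function $\hat\xi=\xi/\sqrt\Delta$, its reciprocal and its derivative are uniformly bounded. Also $\Theta=\int_s^t\hat\xi$ satisfies $\Theta^2\le\delta$.

Let $D_\alpha=\diag(1,\alpha)$. For symmetric $\rho$, equation \eqref{hier} gives
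\[
D_\alpha\Big(\sum_n\alpha^{2n}\Lambda_n\rho\Big)D_\alpha=e^{\alpha^2\Delta}\,\mathcal B_\alpha(D_\alpha\rho D_\alpha),
\]
where $\mathcal B_\alpha$ is the propagator from $s$ to $t$ of the Bloch equation
\[
\dot\rho=\alpha\xi[\sigma_--\sigma_+,\rho]+\sigma_-\rho\sigma_+-\tfrac12(\sigma_+\sigma_-\rho+\rho\sigma_+\sigma_-).
\]
Extract $\Lambda_n$ by Cauchy's formula along $\alpha=\alpha_ne^{iz/(2\sqrt n)}$, where $\alpha_n=\sqrt{n/\Delta}$ and $|z|\le\pi\sqrt n$. After division by $\Delta^n/n!$, the scalar factor in the integrand tends to the standard Gaussian density and is bounded by $Ce^{-cz^2}$. Moreover $\|\mathcal B_\alpha\|\le Ce^{C|z|}$.

The Bloch equation preserves the trace. Its commutator term rotates the two-dimensional traceless symmetric part through the angle $2\sqrt n\,\Theta+iz\Theta+o(1)$, for bounded $z$. In the rotating frame, one integration by parts bounds the oscillating terms by $O(n^{-1/2})$, and the damping rates $\frac12$ and $1$ are replaced by their mean $\frac34$. The Gaussian average of a rotation through $iz\Theta$ is $e^{\Theta^2/2}I$. By dominated convergence, the map
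\[
\rho\longmapsto\frac{n!}{\Delta^n}\,D_{\alpha_n}\Lambda_n\big(D_{\alpha_n}^{-1}\rho D_{\alpha_n}^{-1}\big)D_{\alpha_n}
\]
is therefore uniformly within $o(1)$ of a map that preserves the trace and multiplies the norm of the traceless part by $e^{-3\delta/4+\Theta^2/2}\le e^{-\delta/4}<1$. Hence, for large $n$ and every real $\rho\ge0$,
\begin{equation}\label{improve}
\Lambda_n\rho\ge c\,\frac{\Delta^n}{n!}\Big(\rho^{gg}+\frac n\Delta\rho^{ee}\Big)\diag\Big(1,\frac\Delta n\Big).
\end{equation}

In $\bar\rho_j(t)=\sum_k\Lambda_{j-k}\bar\rho_k(s)$, keep only the terms with $|k-jF(s)/F(t)|\le j^{2/3}$. Let $b_k$ be the binomial probabilities with parameters $j$ and $F(s)/F(t)$. By \eqref{improve} and \eqref{unit},
\[
\bar\rho_j(t)\ge c\,\frac{F(t)^j}{j!}\diag\Big(1,\frac{F(t)}{j}\Big)\sum_kb_k\big(1-\pi_k(s)+\pi_{k+1}(s)\big).
\]
The retained $b_k$ sum to $1-o(1)$, and $\sum_k|b_k-b_{k-1}|=o(1)$. Summation by parts shows that the last sum is $1+o(1)$, uniformly in $t$. This proves the lower bound.
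\end{proof}

\end{document}
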